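# Set Cover with Binary Implications via Greedy Packing: A Short Lattice-Linear Proof

Claude

*Autonomous unpublished manuscript*

**Abstract.** We give a short proof of the theorem of Streit and Garg that their lattice-linear predicate (LLP) algorithm is an $f$-approximation for set cover with nonnegative weights and binary implications, where each element lies in at least one and at most $f$ sets. One identity between residuals shows that every advance writes the value that the sequential greedy algorithm assigns to that coordinate. The proof needs neither the dual linear program nor a flow feasibility theorem, and $f$ ordinary min-cuts replace each parametric one. A second LLP algorithm attains the same factor with no cuts at all. We also shorten the accompanying hardness proof for definite Horn clauses of width three.

## 1 Introduction

In *weighted set cover* one is given a family of sets with nonnegative weights and seeks a cheapest subfamily with the same union. A *binary implication*, or width-two definite Horn clause, demands that one set be chosen whenever another is. Without implications, the pricing method of Bar-Yehuda and Even [1] finds a cover of weight at most $f\cdot\mathrm{OPT}$ when no element lies in more than $f$ sets.

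Streit and Garg [17] obtain the same factor under binary implications with an algorithm in the *lattice-linear predicate* (LLP) framework [8]. Their algorithm raises element prices in parallel, subject to one budget for each family of sets closed under the implications. An element waits only for earlier neighbors whose prices can still rise. The correctness of this algorithm [17, Lemma 4 and Theorem 5] is their main result, and it is the theorem we reprove.

Their proof has three parts. Gale's feasibility theorem [6] extends the prices to a solution of the dual linear program, which bounds the optimum from below. An earliest-counterexample argument shows that no advance overshoots the sequential greedy price vector $G^*$. Finally, the lattice structure of min-cuts [16] identifies the output, and parametric flow [7] computes the advances.

Our proof rests on two observations. First, an optimal cover is itself closed under the implications, so its own budget already gives the lower bound. Second, below $G^*$ the unspent part of any budget is a sum of nonnegative terms. When an element is allowed to advance, only its own term survives in the budget that stopped it during the greedy run. The advance therefore lands exactly on the greedy price. This gives lattice-linearity, termination and the safety of parallel updates together. The only outside fact we use is that a maximal min-cut can be found in polynomial time [4], and it enters only in the running time.

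**Contributions.** We prove the following.

- The LLP algorithm for a finite packing system reproduces the greedy vector under every schedule (Section 3). This one argument replaces the three lattice-linearity lemmas of [17].
- The main theorem of [17] follows, for the same algorithm, lattice and factor (Theorem 2 in Section 4.1). As there, weights are nonnegative, every element lies in some set, and all constraints are binary implications. For rational weights the running time is polynomial.
- Two short complements, neither needed for Theorem 2. Under the same assumptions, the distributive law gives an LLP $f$-approximation without cuts (Section 4.2). Unless $\mathsf P=\mathsf{NP}$, unit-weight vertex cover on $N$ vertices with width-three definite Horn clauses has no polynomial-time $N^{1-\varepsilon}$-approximation for any fixed $0<\varepsilon<1$ (Section 4.3).

**Related work.** The algorithm of Section 4.1, its budgets, and the idea of working below the greedy vector all come from [17]. Blelloch, Fineman and Shun [2] observe that greedy independent set and matching return the sequential answer when locally earliest objects are processed in parallel. Lemma 1 is a counterpart of this for real-valued packings, valid at every state below $G^*$.

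The factor $f$ alone is also available by other routes. Hochbaum's threshold rounding [10] preserves implications; see [12] and, recently, ten Cate [3, Section 4]. That argument is brief, but it calls a linear programming solver and says nothing about an LLP computation. Alternatively, the weight of the closure of a family is a monotone submodular cost, so the algorithms of Iwata and Nagano [11] and of Koufogiannakis and Young [13] apply. The uncrossing step and the final inequality in our proof of Theorem 2 are the standard primal-dual argument of [1, 11], and we claim no novelty for them. The network for closures is Picard's [15], and Lemma 2 is a variant of Dinkelbach's iteration [5].

For $f=2$, the idea in Section 4.2 of pushing implications into the covering constraints appears in work on minimum-cost 2-SAT [9, 14]. Inapproximability of the kind in Section 4.3 is part of the Min Ones classification of Khanna, Sudan, Trevisan and Williamson [12]. Our reduction keeps the variable edges of [17] and uses standard padding, but needs no clause gadgets.

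## 2 Preliminaries

We recall the terminology of [8, 17]. Let $\mathcal L$ be a lattice of real vectors, called *states*, under the componentwise order. Let $B$ be a predicate on $\mathcal L$.

**Definition 1 (Forbidden index).** An index $x$ is *forbidden* at $G\in\mathcal L$ if $B$ fails at every $H\in\mathcal L$ with $H\ge G$ and $H[x]=G[x]$.

**Definition 2 (Lattice-linear predicate).** $B$ is *lattice-linear* on $\mathcal L$ if each state at which it fails has a forbidden index.

The framework also asks that such an index can be found and advanced efficiently. We check this separately for each covering algorithm.

An LLP algorithm consists of a guard, written **forbidden**, and an update, written **advance**. An *execution* starts at $\mathbf 0$. Each step picks any nonempty set of indices whose guards hold, evaluates their updates at the current state, and writes the results simultaneously. The execution ends when no guard holds.

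## 3 Lattice-Linearity via a Residual Identity

A *packing system* has a finite, linearly ordered set of indices and finitely many *rows*
$$\sum_x a_j(x)\,G[x]\le b_j,\qquad\text{where } a_j(x)\ge0,\ b_j\ge0 .$$
The index $x$ *occurs* in row $j$ if $a_j(x)>0$, and we require every index to occur in some row. The *residual* of row $j$ is $r_G(j)=b_j-\sum_x a_j(x)G[x]$, and the row is *tight* if its residual is zero. A vector $G\ge\mathbf 0$ with no negative residual is a *packing*. The largest increase of $G[x]$ that keeps $G$ a packing is
$$\Delta_G(x)=\min\{\,r_G(j)/a_j(x) : x\text{ occurs in }j\,\}.$$

Following [17], call $x$ *slack* if $\Delta_G(x)>0$. Call it *slack-minimal* if it is slack and no earlier index sharing a row with it is slack. Let $B(G)$ say that no index is slack.

> **Algorithm LLP-Packing**
>
> $G:=\mathbf 0$
>
> **forbidden**$(x)$: $x$ is slack-minimal at $G$
>
> $\quad\Rightarrow$ **advance**: $G[x]:=G[x]+\Delta_G(x)$

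The *greedy sweep* starts at $\mathbf 0$, visits the indices in increasing order, and raises each by its current $\Delta$, which may be zero. It ends at a packing $G^*$. Put
$$\mathcal L=\{G:\mathbf 0\le G\le G^*\}.$$
Every state of $\mathcal L$ is a packing. Since residuals never grow, the sweep amounts to repeatedly advancing the first slack index, which is how [17] defines $G^*$.

**Lemma 1.** *For every $G\in\mathcal L$ and every index $x$:*

(i) *if $x$ is not slack at $G$, then $G[x]=G^*[x]$;*

(ii) *if $x$ is slack-minimal at $G$, then $G[x]+\Delta_G(x)=G^*[x]$;*

(iii) *$B(G)$ holds if and only if $G=G^*$.*

*Proof.* Every row $j$ satisfies
$$r_G(j)=r_{G^*}(j)+\sum_z a_j(z)\,\bigl(G^*[z]-G[z]\bigr),\tag{1}$$
and every term on the right is nonnegative. Keeping only the term $z=x$ gives $\Delta_G(x)\ge G^*[x]-G[x]\ge0$. This proves (i) and one inequality in (ii).

For the other, take a row $j$ in which $x$ occurs and which is tight just after the sweep visits $x$. The row stays tight, so $r_{G^*}(j)=0$, and each $z>x$ occurring in it has $G^*[z]=0=G[z]$. If $x$ is slack-minimal at $G$, then each $z<x$ occurring in it has $G[z]=G^*[z]$ by (i). Only the term $z=x$ of (1) remains, so $\Delta_G(x)\le G^*[x]-G[x]$.

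These tight rows also show that no index is slack at $G^*$. Together with (i), this gives (iii). □

**Theorem 1.** *For every packing system, $B$ is lattice-linear on $\mathcal L$, and slack-minimal indices are forbidden. Every execution of LLP-Packing stays in $\mathcal L$, advances each index with $G^*[x]>0$ once and no other index, and ends at $G^*$.*

*Proof.* If $B$ fails at $G\in\mathcal L$, the first slack index is slack-minimal. Any slack-minimal $x$ has $G[x]<G^*[x]$ by (ii), so it is forbidden by (iii). By (ii) again, advancing $x$ writes $G^*[x]$, whatever else is written in the same step. Hence an execution stays in $\mathcal L$ and advances no index twice. It ends only when $B$ holds, that is, at $G^*$. □

The argument tolerates stale reads. A vector assembled from old values of the coordinates still lies in $\mathcal L$, so a guard and advance evaluated on it can only write $G^*[x]$.

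## 4 Covering under Definite Horn Constraints

Let $\mathcal U$ be a linearly ordered universe of $n$ elements. Let $\mathcal S$ be a family of $m$ sets with union $\mathcal U$ and weights $w:\mathcal S\to\mathbb R_{\ge0}$. For $\mathcal C\subseteq\mathcal S$, let $d_{\mathcal C}(x)$ be the number of sets of $\mathcal C$ containing $x$, and put $f=\max_x d_{\mathcal S}(x)$. Functions on $\mathcal S$ are extended to subfamilies by summation.

A definite Horn clause of *width* $k$ requires a certain set to be chosen whenever $k-1$ specified others are. Width-two clauses form the arcs of a digraph $(\mathcal S,I)$. A family $\mathcal C$ is a *closure* if no arc leaves it. Unions and intersections of closures are closures, and so is every weak component of $(\mathcal S,I)$. A *feasible cover* is a closure whose union is $\mathcal U$, and OPT is the least weight of one.

### 4.1 The Streit–Garg Method for Width-Two Constraints

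We first state the algorithm of [17]. For prices $G\in\mathbb R_{\ge0}^{\mathcal U}$, put $r_G(Y)=w(Y)-\sum_{x\in Y}G[x]$. Thus
$$r_G(\mathcal C)=w(\mathcal C)-\sum_x d_{\mathcal C}(x)\,G[x].$$
Let $\Delta_G(x)$ be the minimum of $r_G(\mathcal C)/d_{\mathcal C}(x)$ over the closures with $d_{\mathcal C}(x)>0$. Two elements are *neighbors* if each lies in some set of the same weak component.

For $q:\mathcal S\to\mathbb R$, the network $\mathcal N(q)$ of [15] has the arcs of $I$ with infinite capacity. For each $Y\in\mathcal S$ it also has an arc $(s,Y)$ of capacity $\max\{0,-q(Y)\}$ and an arc $(Y,t)$ of capacity $\max\{0,q(Y)\}$. The cut with source side $\{s\}\cup\mathcal C$ is finite exactly when $\mathcal C$ is a closure. Its capacity is then $q(\mathcal C)+\sum_{Y\in\mathcal S}\max\{0,-q(Y)\}$. So min-cuts correspond to closures minimizing $q$.

> **Algorithm LLP-HCWeightedSetCover** [17]
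>
> $G:=\mathbf 0$
>
> **forbidden**$(x)$: $\Delta_G(x)>0$, and no neighbor $z<x$ has $\Delta_G(z)>0$
>
> $\quad\Rightarrow$ **advance**: $G[x]:=G[x]+\Delta_G(x)$
>
> **return** the inclusion-maximal $\mathcal C$ such that $\{s\}\cup\mathcal C$ is the source side of a min-cut of $\mathcal N(r_G)$

**Theorem 2 (Streit and Garg [17]).** *Every execution of LLP-HCWeightedSetCover makes at most $n$ advances and returns a feasible cover $\mathcal C$ with $w(\mathcal C)\le f\cdot\mathrm{OPT}$. It stays in the lattice of nonnegative vectors below the greedy price vector. On that lattice the predicate $\forall x:\Delta_G(x)=0$ is lattice-linear, and the guard marks only forbidden elements.*

*Proof.* Form the packing system with a row $r_G(\mathcal D)\ge0$ for each closure $\mathcal D$ inside one weak component. Every closure is a disjoint union of such closures, so a packing satisfies $r_G(\mathcal D)\ge0$ for *all* closures. Hence the two definitions of $\Delta_G$ agree on packings, as both give the largest admissible increase. Components are closures, so two elements share a row exactly when they are neighbors. The loop is therefore LLP-Packing, and Theorem 1 gives every claim except those about $\mathcal C$.

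Let $G$ be the final state. The minimum of $r_G$ over closures is $r_G(\varnothing)=0$, so $\mathcal C$ is maximal among the closures of residual zero. No element is slack, so each is covered by some closure $\mathcal D$ of residual zero. In
$$r_G(\mathcal C\cup\mathcal D)+r_G(\mathcal C\cap\mathcal D)=r_G(\mathcal C)+r_G(\mathcal D)=0$$
both terms on the left are nonnegative, so both vanish. Maximality gives $\mathcal D\subseteq\mathcal C$. Thus $\mathcal C$ is a feasible cover.

An optimal cover $\mathcal O$ is a closure, so $r_G(\mathcal O)\ge0$. Also $d_{\mathcal C}(x)\le f\le f\,d_{\mathcal O}(x)$ for every $x$. Therefore
$$w(\mathcal C)=\sum_x d_{\mathcal C}(x)\,G[x]\ \le\ f\sum_x d_{\mathcal O}(x)\,G[x]\ \le\ f\,w(\mathcal O).\qquad\square$$

For $I=\varnothing$ this is the weighted set cover algorithm of [17, Theorem 3]. If moreover the elements are the edges of a graph and the sets are its vertices with unit weights, every advance writes $1$. This is the matching algorithm of [17, Theorem 2].

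It remains to compute the guard and the advance.

**Lemma 2.** *For a packing $G$, the value $\Delta=\Delta_G(x)$ can be computed with $f$ min-cuts.*

*Proof.* Put $h_\theta(\mathcal C)=r_G(\mathcal C)-\theta\,d_{\mathcal C}(x)$. This is a sum over the sets of $\mathcal C$, so one min-cut finds its minimum $\mu\le0$ over closures. Start with $\theta=r_G(\mathcal S)/d_{\mathcal S}(x)$. For $k=f,f-1,\dots,1$, compute $\mu$ and replace $\theta$ by $\theta+\mu/k$.

We claim that before step $k$ we have $\theta\ge\Delta$, and $h_\theta(\mathcal C)\ge0$ for all closures with $d_{\mathcal C}(x)>k$. This holds for $k=f$. Given the claim for $k$, some minimizer has $d=d_{\mathcal C}(x)\le k$ (take $\varnothing$ if $\mu=0$). Hence $\mu\ge(\Delta-\theta)d\ge(\Delta-\theta)k$, and the new $\theta$ is still at least $\Delta$. The step raises $h_\theta(\mathcal C)$ by at least $-\mu$ whenever $d_{\mathcal C}(x)\ge k$, which gives the claim for $k-1$. For $k=0$ the claim says $\theta=\Delta$. □

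For rational weights all numbers have polynomial length. Indeed, prices and the values $\theta$ lie in $[0,w(\mathcal S)]$, each advance multiplies a common denominator by at most $f$, and Lemma 2 needs a temporary further factor of at most $f\cdot f!$. So the algorithm runs in polynomial time. This completes the proof of the main result of [17].

*Remark.* We have bypassed the projection of the dual [17, Lemma 3], but the resulting bound against fractional covers is not lost. Suppose $v\ge0$ satisfies $\sum_{Y\ni x}v_Y\ge1$ for all $x$, and $v_Y\le v_Z$ for all $(Y,Z)\in I$. Each family $\{Y:v_Y>\lambda\}$ is a closure. Integrating its nonnegative residual over $\lambda\ge0$ gives $\sum_xG[x]\le\sum_Y w(Y)v_Y$, and hence $w(\mathcal C)\le f\sum_Y w(Y)v_Y$.

### 4.2 A Cut-Free LLP Method via the Distributive Law

If the algorithm may be changed, the cuts can be removed as well. Let $\mathrm{cl}(Y)$ be the family of sets reachable from $Y$ in $(\mathcal S,I)$, including $Y$. Let $Y_1,\dots,Y_k$ be the sets containing an element $x$. A *selection* for $x$ is a tuple $\tau=(x;Z_1,\dots,Z_k)$ with *entries* $Z_i\in\mathrm{cl}(Y_i)$. A family *meets* $\tau$ if it contains one of the entries. By the distributive law,
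$$\mathcal T\text{ meets every selection for }x\iff \mathrm{cl}(Y_i)\subseteq\mathcal T\text{ for some }i.\tag{2}$$
Indeed, the selections for $x$ missed by $\mathcal T$ form the product of the families $\mathrm{cl}(Y_i)\setminus\mathcal T$.

Meeting all selections is an ordinary covering problem of frequency at most $f$, so we price it as in [1]. Fix an order on $\mathcal S$. The indices are the selections in lexicographic order. The row of a set $Z$ says that the selections having $Z$ as an entry have total price at most $w(Z)$.

> **Algorithm LLP-SelectionCover**
>
> Run LLP-Packing on this system, storing only the nonzero prices.
>
> $\mathcal T:=$ the sets whose rows are tight
>
> **return** $\mathcal C:=\{Y:\mathrm{cl}(Y)\subseteq\mathcal T\}$

**Theorem 3.** *Every execution of LLP-SelectionCover makes at most $m$ advances and returns a feasible cover of weight at most $f\cdot\mathrm{OPT}$. For rational weights, a forbidden selection can be found and advanced in polynomial time at each nonfinal state.*

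*Proof.* Each positive price in the greedy sweep makes a new row tight, so Theorem 1 bounds the number of advances by $m$. At the end no selection is slack, so $\mathcal T$ meets them all. By (2), $\mathcal C$ covers $\mathcal U$. It is a closure because reachability is transitive. An optimal cover $\mathcal O$ also meets every selection, by (2). Summing the rows of $\mathcal T$, and then those of $\mathcal O$, gives
$$w(\mathcal C)\le w(\mathcal T)\le f\sum_\tau G[\tau]\le f\,w(\mathcal O).$$

There may be exponentially many selections, but they need not be listed. Let $\mathcal T$ now denote the currently tight sets. If $x$ has a slack selection, its first one, $\tau_x$, consists of the first member of each $\mathrm{cl}(Y_i)\setminus\mathcal T$. For the least such $x$, the selection $\tau_x$ is slack-minimal. Its price rises by the least residual of its entries. □

More generally, $\tau_x$ is slack-minimal whenever no earlier neighbor of $x$ has a slack selection. All these selections may advance in the same step.

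### 4.3 Hardness at Width Three

Take a 3-SAT formula on $k$ variables, with three distinct variables in each clause. Build a graph whose vertices are the $2k$ literals, with an edge $\{b,\bar b\}$ for each variable $b$. Add isolated vertices until there are $N\ge2k$ vertices in all. Reading each vertex as the statement that it is chosen, impose the width-three definite Horn clauses
$$\bar\ell_1\wedge\bar\ell_2\Rightarrow\ell_3\qquad\text{for each clause }\ell_1\vee\ell_2\vee\ell_3,\tag{3}$$
$$b\wedge\bar b\Rightarrow v\qquad\text{for each variable $b$ and each vertex }v\notin\{b,\bar b\}.\tag{4}$$

**Lemma 3.** *If the formula is satisfiable, some feasible vertex cover has size $k$. Otherwise the whole vertex set is the only feasible vertex cover.*

*Proof.* The whole vertex set is always feasible, and so is the set of true literals of a satisfying assignment. By the edges and (4), a feasible cover that omits a vertex contains exactly one literal of each variable. By (3), making these literals true satisfies the formula. □

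**Theorem 4.** *Unless $\mathsf P=\mathsf{NP}$, unit-weight vertex cover on $N$ vertices with width-three definite Horn clauses has no polynomial-time approximation within any constant $\alpha\ge1$ [17, Theorem 6], nor within $N^{1-\varepsilon}$ for any fixed $0<\varepsilon<1$.*

*Proof.* Take $N=2k\lceil\alpha\rceil$ in the first case and $N=(2k)^{\lceil1/\varepsilon\rceil}$ in the second. The instance has polynomial size, and the approximation factor times $k$ is less than $N$. By Lemma 3, the approximate cover omits a vertex exactly when the formula is satisfiable. □
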